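# Limits of Generalized Cross-Validation in Gaussian Energy-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Catania et al. (2025) found that the test energy of a Gaussian energy-based model with a trace penalty is a function of its training energy alone. We determine how far such relations extend, in the proportional limit with more samples than dimensions and population spectra in a compact positive interval. Let the couplings be an analytic function $j$ of the empirical covariance. If $xj(x)$ is rational of degree $d$ with no pole at the origin, an exact relation needs precisely $d$ linear spectral statistics fixed in advance. If it is not rational, no finite number suffices. Thus $n$ small steps of likelihood ascent from a multiple of the identity require $2^{n-1}+1$ statistics. For the gradient flow started at zero and for the $L_2$ penalty, accuracy $\varepsilon$ requires $\Theta(\log(1/\varepsilon))$ statistics, even if they are chosen adaptively. The original formula survives as a bound along this flow. It never underestimates the train–test gap, and with at least $11/6$ samples per dimension it overestimates the gap by at most a factor of three, which is sharp.

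## 1. Introduction

Overfitting is easiest to control when the test error can be read off the training run. Generalized cross-validation (GCV) does this for ridge regression (Golub et al., 1979), and it has been adapted to convex penalties (Bellec, 2023) and dependent samples (Luo et al., 2024). Early stopping is more delicate. Patil et al. (2024) showed that GCV is inconsistent for gradient descent on least squares, while Bellec & Tan (2024) obtained a consistent estimate from the residuals of all past iterates. These works analyze particular formulas. We know of no lower bound that applies to every possible formula.

For energy-based models, Catania et al. (2025) analyzed the Gaussian case (GEBM) with random matrix theory (RMT). With $\rho$ samples per dimension and a penalty on the trace of the couplings, they obtained

$$E_{\rm test}=\frac{E_{\rm train}}{1-E_{\rm train}/\rho}\tag{1}$$

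for every population spectrum. They suggested that (1) might be usable well beyond this setting, and asked which observables locate the early-stopping point without knowledge of the data model. The entire empirical spectrum does determine the limiting test energy (Ledoit & Péché, 2011). The question is whether a few numbers recorded during training can do so.

We compute how many such numbers are needed when they are linear spectral statistics. The answer is the degree of a rational function. It equals one for the trace penalty, grows exponentially with the number of likelihood steps, and is infinite for the gradient flow. We then give sharp inequalities that replace (1) along the flow, and lower bounds for approximate relations and stopping rules.

The lower bounds rest on a family of populations whose limiting *empirical* spectra depend affinely on an infinite-dimensional parameter. Its construction is in the spirit of the analytic perturbations of the semicircle law of Bercovici & Voiculescu (1995). We also use the ideas behind Kronecker's theorem on Hankel forms of finite rank (see Peller, 2003) and Gonchar's (1972) theorem that very fast rational approximation excludes branching. The versions needed here are proved in the appendices.

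## 2. Gaussian Model

**Inference problem.** We observe $M$ independent samples from $\mathcal N(0,C^*)$ in dimension $N$, with empirical covariance $\widehat C$. The true couplings are $J^*=(C^*)^{-1}$, and the fitted ones are $J=j(\widehat C)$. We call $j$ the *filter* and write $u(x)=xj(x)$. The energies and the overlap are

$$E_{\rm train}=\tfrac1N{\rm Tr}[J\widehat C],\qquad E_{\rm test}=\tfrac1N{\rm Tr}[JC^*],\qquad \mathcal O=\tfrac1N{\rm Tr}[JJ^*].$$

The test log-likelihood is $LL_{\rm test}=\frac1{2N}\log\det J-\frac12E_{\rm test}$, and the coupling error is $\mathcal E_J=\frac1N\|J-J^*\|_F^2$.

**Training dynamics.** Likelihood ascent with step $\gamma$, started at a positive multiple of the identity, gives the filters

$$j^{(n+1)}(x)=j^{(n)}(x)+\gamma\Big(\frac1{j^{(n)}(x)}-x\Big),\qquad j^{(0)}={\rm const}>0.\tag{2}$$

By *the flow* we mean $\dot J=J^{-1}-\widehat C$ started at zero, as in the RMT analysis of Catania et al. Its filter involves the Lambert function:

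$$j_t(x)=\frac{U(\sqrt{2t}\,x)}x,\qquad U(y)=1+W_0(-e^{-1-y^2/2}).\tag{3}$$

The function $U$ increases from $0$ to $1$ and satisfies $y^2/2=-U-\log(1-U)$. The trace penalty gives $j=1/(x+\lambda)$, and the $L_2$ penalty gives $j=(\sqrt{x^2+4\lambda}-x)/(2\lambda)$.

**Asymptotic RMT analysis.** Let $M/N\to\rho>1$ and $c=1/\rho$. Fix $0<a<b$, and let $\mathcal P$ be the set of probability measures on $[a,b]$. The eigenvalues of $C^*$ lie in $[a,b]$ and their distribution tends to $\nu\in\mathcal P$. Those of $\widehat C$ then lie asymptotically in

$$I=[a(1-\sqrt c)^2,\ b(1+\sqrt c)^2]$$

(Bai & Yin, 1993), with a limiting distribution $\bar\nu$. Put

$$\bar g(z)=\int\frac{\bar\nu(dx)}{z-x},\qquad G(z)=\frac{1-c}z+c\,\bar g(z).$$

For non-real $z$ and continuous $h$, the results of Marchenko & Pastur (1967) and Ledoit & Péché (2011) state that, almost surely,

$$z=\frac1G-c\int\frac{\nu(dx)}{G-1/x},\qquad \frac1N{\rm Tr}\big[(z-\widehat C)^{-1}h(C^*)\big]\to\int\frac{h(x)\,\nu(dx)}{z(1-xG)}.\tag{4}$$

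For $h(x)=x$ the limit is $\rho(1-1/(zG))$. This is the Stieltjes transform of a positive measure on $I$ of mass at most $b$, so $G$ has no zero outside $I$. For $h(x)=1/x$ the limit is $z^{-1}\int x^{-1}d\nu+G\bar g$.

All filters below are real-analytic near $I$, and the observables denote their limits. Let $\Gamma$ be a thin contour around $I$ that leaves $0$ outside. Cauchy's formula gives

$$E_{\rm test}=-\frac\rho{2\pi i}\oint_\Gamma\frac{j(z)}{zG(z)}\,dz,\tag{5}$$

$$\mathcal O=\frac1{2\pi i}\oint_\Gamma jG\bar g\,dz=(1-c)\int\frac{j(x)}x\,d\bar\nu+c\iint j^{[1]}\,d\bar\nu\,d\bar\nu,\tag{6}$$

where $j^{[1]}(x,x')=(j(x)-j(x'))/(x-x')$.

**Train–test relations.** A *statistic* is a number $\int\varphi\,d\bar\nu$, with $\varphi$ real and continuous on $I$. Examples are the training energy, the training log-likelihood, the squared norms of the couplings and of the gradient, and the overlaps between iterates, at any times or penalties.

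A list of statistics *determines* $E_{\rm test}$ if any two spectra in $\mathcal P$ that agree on the list have the same test energy. A *protocol with $k$ queries* chooses $k$ statistics in turn, using the previous answers, and then outputs a number. It is deterministic, knows $j,\rho,a,b$, and is otherwise unrestricted.

## 3. Modeling indistinguishable data covariances

Statistics are linear in $\bar\nu$, but an arbitrary perturbation of $\bar\nu$ need not come from any population. We therefore construct a linear space of perturbations that do.

Choose $m,r>0$ with $[m-2r,m+2r]\subset(1/b,1/a)$. Let $\nu_0$ be the population for which the spectrum of $J^*$ is the semicircle law on this interval. Its Stieltjes transform $S_0$ takes values in $|s|<1/r$ and has inverse $g_0(s)=m+1/s+r^2s$. Define

$$s(z)=\rho\big(1/G_0(z)-z\big).$$

By (4), $s=S_0\circ G_0$. Hence

$$G_0(z)=g_0(s(z)),\qquad z=Z(s(z)),\qquad Z(s)=1/g_0(s)-cs.\tag{7}$$

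So $s$ is bounded, analytic and injective on the Riemann sphere minus $I$. Moreover $s(0)=0$ and $s_\infty:=s(\infty)=S_0(0)\ne0$.

Let $\mathcal H$ be the Hilbert space of real power series $p=\sum p_ns^n$ with $\|p\|^2=\sum p_n^2(4/r)^{2n}<\infty$.

**Lemma 1.** *There is $\delta>0$ such that every $p\in\mathcal H$ with $\|p\|\le\delta$ corresponds to a population $\nu_p\in\mathcal P$ with*

$$G_p=G_0+(sG_0)^2p(s).\tag{8}$$

*In particular, $\bar\nu_p-\bar\nu_0$ is linear in $p$.*

The proof is in Appendix A. Matching any $k$ statistics of $\nu_0$ now imposes only $k$ linear conditions on $p$.

## 4. Exact relations along the training dynamics

The degree of a rational function is its number of poles on the sphere, counted with multiplicity.

**Theorem 1.** *Fix $\rho>1$, $0<a<b$, and a filter $j$ analytic near $I$.*

*(i) Suppose $u=xj$ is rational of degree $d$, with no pole at $0$. The shortest list of statistics that determines $E_{\rm test}$ has length exactly $d$. Every protocol that is exact on $\mathcal P$ needs at least $d/2$ queries.*

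*(ii) If $u$ is not rational, no protocol with finitely many queries computes $E_{\rm test}$ on $\mathcal P$.*

The proof is in Appendices B and C. The interval $[a,b]$ may be arbitrarily narrow, so the obstruction is present for nearly isotropic data.

**Regularization.** Consider filters that are analytic on $(0,\infty)$, bounded near zero, and fit strong modes correctly, meaning $u(\infty)=1$. If one statistic determines the test energy, then $u$ is rational of degree one with $u(0)=0$. Thus $j=1/(x+\lambda)$: in this class, only the trace penalty has a relation with one statistic.

**Gradient flow.** In (3), $1-u$ is positive and decays faster than every power. The flow therefore has no finite relation. Neither does the $L_2$ penalty, whose filter has branch points.

**Discrete training.** Assume $\gamma(\max I)^2<4$. The iterates (2) then stay positive on $[0,\max I]$, because $j+\gamma/j\ge2\sqrt\gamma$.

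**Corollary 1.** *After $n\ge1$ such steps, the shortest list of statistics that determines $E_{\rm test}$ has length $2^{n-1}+1$.*

Indeed, $j^{(n)}\sim-n\gamma x$ at infinity. If $j^{(n)}$ has degree $d_n$, it has $d_n-1$ finite poles and $d_n$ finite zeros. These are exactly the finite poles of $j^{(n+1)}$, with the same multiplicities. Hence $d_{n+1}=2d_n$, and $d_1=1$. Multiplication by $x$ adds one to the degree.

For large $n$, even the full record of training energies, log-likelihoods and pairwise overlaps of the iterates is therefore insufficient. Linear dynamics behave differently. Score matching from zero gives $u=1-(1-\gamma x)^n$, for which $n$ statistics suffice.

## 5. What remains of the GCV formula

Equation (1) remains valid as an inequality, which holds for each sample of an arbitrary data set. Let $x_\mu\ne0$ be a sample and $v=x_\mu/\sqrt M$. Let $J^-$ be the result of training on $\widehat C-vv^\top$, and set

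$$e=v^\top Jv,\qquad e^-=v^\top J^-v.$$

For the trace penalty, the Sherman–Morrison formula gives $1/e-1/e^-=1$, the finite-sample form of (1).

**Convex penalties.** No convex penalty gives a larger value. This covers the graphical lasso and constraints on the interaction graph.

**Proposition 1.** *Let $J,J^-\succ0$ maximize $\log\det J-{\rm Tr}[AJ]-\Omega(J)$ for $A=\widehat C$ and $A=\widehat C-vv^\top$ respectively, where $\Omega$ is convex and may take the value $+\infty$. Then $0\le1/e-1/e^-\le1$.*

**Early stopping.** Along the flow, the exact range of $e^-$ depends on the leverage $\ell=v^\top\widehat C^{-1}v$.

**Theorem 2.** *Suppose $\widehat C\succ0$ and $\ell<1$. At every time $t>0$ of the flow,*

$$\frac\ell{1-\ell}\,U\big((1-\ell)U^{-1}(e/\ell)\big)\ \le\ e^-\ \le\ \frac e{1-e}.\tag{9}$$

*The lower bound is attained when $v$ is an eigenvector of $\widehat C$, and the upper bound can be approached for all $0<e<\ell<1$. If $\ell\le6/11$, then*

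$$e^--e\ \ge\ \frac13\,\frac{e^2}{1-e}.\tag{10}$$

*Neither $1/3$ nor $6/11$ can be increased.*

**Proportional limit.** Write $E_{\rm GCV}$ for the right side of (1), and let

$$\Theta_t=\frac{E_{\rm GCV}-E_{\rm train}}{E_{\rm test}-E_{\rm train}}$$

be the ratio of the predicted gap to the true gap along the flow.

**Theorem 3.** *There is an absolute constant $K_0$ such that $1\le\Theta_t\le K_0$ for every $\rho>1$, every $t>0$ and every population spectrum compactly supported in $(0,\infty)$. If $\rho\ge11/6$, then $\Theta_t\le3$. For every $\rho>1$, the value $3$ is approached as $t\downarrow0$, and the value $1$ is approached by spectra with two widely separated scales.*

Substituting (1) into $LL_{\rm test}$ thus gives a lower bound on the limiting test log-likelihood at every time of the flow. The proofs for this section are in Appendix D.

## 6. Protocols to detect overfitting

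**Approximate relations.** Call a filter *branched* if it is analytic in a sector around $(0,\infty)$, and continuation along some loop in the upper half-plane, based in that sector, leads to a different branch. The flow is branched: it is analytic for $|\arg z|<\pi/4$ and has a square-root branch point at $\sqrt{2\pi i/t}$. The $L_2$ filter is branched at $2i\sqrt\lambda$.

**Theorem 4.** *Let $j$ be branched, and let $\varepsilon_k$ be the infimum over protocols with $k\ge1$ queries of the worst-case error for $E_{\rm test}$ on $\mathcal P$. There is $K=K(j,\rho,a,b)$ such that*

$$e^{-Kk}\le\varepsilon_k\le Ke^{-k/K}.$$

*The upper bound uses only the first $k$ moments of $\bar\nu$.*

**Stopping times.** Let $t_{LL}$ be the first global maximizer of $LL_{\rm test}$ along the flow, and $t_J$ the first global minimizer of $\mathcal E_J$.

**Corollary 2.** *For every $\rho>1$ and $\nu\in\mathcal P$, both times exist in $(0,\infty)$. Any protocol with $k\ge1$ queries that estimates either one has worst-case error at least $e^{-Kk}$ on $\mathcal P$, where $K=K(\rho,a,b)$.*

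In particular, no finite list of statistics locates either time exactly. The proofs are in Appendix E.

## 7. Discussion

Relation (1) exists because $x/(x+\lambda)$ has a single pole. Each likelihood step doubles the degree of the filter, and the flow has branch points, so exact relations quickly become unusable. Approximate relations are much cheaper, and (1) itself remains a conservative estimate.

Our lower bounds concern linear spectral statistics in the proportional limit. They do not restrict held-out validation or methods that use the whole spectrum. We have not matched the constants in the exponents of Theorem 4, and we do not know whether $\Theta_t\le3$ holds for $1<\rho<11/6$. Binary and other non-Gaussian models are not treated here.

## A. Construction of the population spectra

We prove Lemma 1. Put $D(s)=sg_0(s)=1+ms+r^2s^2$, and define

$$g=g_0+D^2p,\qquad \widetilde S=\rho\Big(\frac1g-Z\Big)=s-\frac{\rho s^2p}{1+sDp}.$$

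By Cauchy–Schwarz, $|p|\le2\delta$ on $|s|\le3/r$. For small $\delta$, the functions $D^2p$ and $\widetilde S-s$ are therefore analytic on $|s|\le2/r$, and they are $O(\delta)$ there with their first two derivatives.

If $f$ is analytic on this disc and real on the real axis, then

$${\rm Im}\,f(s)={\rm Im}\,s\int_0^1{\rm Re}\,f'({\rm Re}\,s+i\theta\,{\rm Im}\,s)\,d\theta.$$

Consequently ${\rm Im}\,\widetilde S$ has the sign of ${\rm Im}\,s$, and

$${\rm Im}\,g(s)={\rm Im}\,s\,\big(r^2-|s|^{-2}+Q(s)\big),$$

where $Q$ is invariant under conjugation and is $O(\delta)$ in $C^1$. The bracket increases strictly along each ray and vanishes at a radius $1/r+O(\delta)$. The region where it is negative, with the origin added, is thus a symmetric Jordan domain $\mathcal D$. On its boundary $g$ is real. The interval $I'=g(\partial\mathcal D)$ lies within $O(\delta)$ of $[m-2r,m+2r]$, hence inside $[1/b,1/a]$.

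For $w\notin I'$, the curve $g(\partial\mathcal D)$ has winding number zero around $w$. Since $g$ has one simple pole in $\mathcal D$, the equation $g(s)=w$ has exactly one root $g^{-1}(w)$ there. This root is analytic in $w$, real for real $w$, and asymptotic to $1/w$ at infinity. Its imaginary part has the sign opposite to that of ${\rm Im}\,w$.

The function $S_p=\widetilde S\circ g^{-1}$ inherits these four properties. By the Nevanlinna representation, it is the Stieltjes transform of a probability measure on $I'$. Let $\nu_p\in\mathcal P$ be the image of that measure under $x\mapsto1/x$.

For large $z$, the point $s(z)$ is close to $s_\infty\in\mathcal D$, where $g$ vanishes. By (7) and the definition of $\widetilde S$, the small number $w=g(s(z))$ solves

$$z=1/w-cS_p(w).$$

By (4), so does $G_p(z)$. The right side is injective near $w=0$, so $G_p(z)=g(s(z))$. Analytic continuation gives (8). ∎

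## B. Second variation of the test observables

Fix nested thin ellipses $\Gamma_1,\dots,\Gamma_4$ around $I$, with $\Gamma_1$ innermost. Choose them so that $j$ is analytic on and inside $\Gamma_4$, and $0$ lies outside it. The constants $K,\alpha>0$ may change from line to line. They never depend on $p$, on $k$, or on the chosen statistics.

Let $F$ be $E_{\rm test}$ or $\mathcal O$. Inserting (8) in (5) and (6) shows that $F(\nu_p)$ is analytic in $p$ near zero, with

$$F(\nu_p)=F(\nu_0)+L(p)+B(p,p)+O(\|p\|^3).\tag{11}$$

Here $L$ is linear and

$$B(p,q)=\frac1{2\pi i}\oint_\Gamma j\,W\,p(s)\,q(s)\,s'(z)\,dz.$$

For the test energy, the identity $1/G_p=1/G_0-s^2p/(1+s^2G_0p)$ gives

$$L(p)=\frac\rho{2\pi i}\oint_\Gamma\frac{js^2}z\,p(s)\,dz,\qquad W=-\frac{\rho s^4G_0}{zs'}.\tag{12}$$

For the overlap, $W=\rho s^4G_0^4/s'$. In both cases $W$ is meromorphic on the sphere minus $I$, with no zeros or poles except possibly at $0$ and $\infty$.

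Define the *ambiguity* of a list of statistics as the supremum of $|F(\nu)-F(\nu_0)|$ over all $\nu\in\mathcal P$ that agree with $\nu_0$ on the list. Consider the queries that a protocol makes on $\nu_0$. It makes the same queries, and gives the same output, on every $\nu$ that agrees with $\nu_0$ on them. A protocol with error at most $\varepsilon$ therefore yields a list with ambiguity at most $2\varepsilon$.

**Lemma 2.** *If $k$ statistics have ambiguity $\varepsilon\le1$, there is a polynomial $p$ of degree at most $2k$, with $\|p\|=1$, such that*

$$|L(p)|\le K\varepsilon^{1/3},\qquad |B(p,q)|\le K\varepsilon^{1/3}\|q\|\quad\text{for all }q\in\mathcal H.$$

*If the statistics determine $F$ on all of $\mathcal P$, the degree can be taken at most $k$.*

*Proof.* By Lemma 1, each statistic is affine and bounded on the ball $\|p\|\le\delta$. The common kernel $V$ of their linear parts is closed and has codimension at most $k$.

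For a unit vector $p\in V$ and $0<\eta\le\delta$, evaluating (11) at $\pm\eta p$ gives

$$\max\{\eta|L(p)|,\ \eta^2|B(p,p)|\}\le\varepsilon+K\eta^3.$$

Take $\eta=\delta\varepsilon^{1/3}$, or let $\eta\to0$ if $\varepsilon=0$. Polarization gives the required bounds for all unit $p\in V$ and all $q\in V$.

The conditions $p\in V$ and $B(p,V^\perp)=0$ amount to at most $2k$ linear equations. They have a nonzero polynomial solution of degree at most $2k$. Normalize it, and decompose $q$ along $V\oplus V^\perp$.

If the statistics determine $F$, then $F(\nu_{q+\eta p})=F(\nu_q)$ for every $p\in V$ and all small $q,\eta$. Differentiating gives $L(p)=0$ and $B(p,\cdot)=0$. Finally, $V$ contains a nonzero polynomial of degree at most $k$. ∎

We will use a standard consequence of the two-constants theorem. Suppose an analytic function is bounded by $K$ on a fixed domain, or along a fixed chain of discs. If it is bounded by $\eta$ on a fixed open subset, then it is bounded by $K\eta^\alpha$ on any fixed compact subset.

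**Lemma 3.** *Suppose $\|p\|=1$ and $|B(p,q)|\le\eta\|q\|$ for all $q$. There is a function $\Psi$, analytic and bounded by $K$ outside $\Gamma_2$, including at infinity, such that*

$$|j\,W\,p(s)-\Psi|\le K\eta^\alpha\quad\text{between }\Gamma_2\text{ and }\Gamma_3.$$

*Proof.* The map $s$ sends the exterior of each $\Gamma_i$ onto the interior of $s(\Gamma_i)$. View $\Phi=jWp$ as a function of $s$. It is analytic and bounded by $K$ on the ring between $s(\Gamma_4)$ and $s(\Gamma_1)$.

Cauchy's formula splits it as $\Phi_++\Phi_-$. Here $\Phi_+$ is analytic inside $s(\Gamma_1)$, and $\Phi_-$ is analytic outside $s(\Gamma_4)$. Each is bounded by $K$ at a fixed distance from its curve. Near infinity,

$$\Phi_-(s)=-\sum_{n\ge0}B(p,s^n)\,s^{-n-1}.$$

Since $\|s^n\|=(4/r)^n$, we have $|\Phi_-|\le K\eta$ for $|s|\ge8/r$. Hence $|\Phi_-|\le K\eta^\alpha$ between $s(\Gamma_3)$ and $s(\Gamma_2)$. Take $\Psi=\Phi_+\circ s$. ∎

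## C. Derivation of the exact count

**Lower bounds in Theorem 1.** Suppose $k$ statistics have zero ambiguity for $E_{\rm test}$. Lemmas 2 and 3 give a nonzero polynomial $p$ with $L(p)=0$, such that $jWp(s)$ extends analytically outside $\Gamma_2$, including at infinity. Thus $j$ is meromorphic on the whole sphere, and is rational. This proves (ii).

Now suppose $u$ has degree $d$ and no pole at $0$. Since $W$ has no other finite zero, $u\,p(s)$ has no finite pole outside $\Gamma_2$. Injectivity of $s$ gives $s'\sim{\rm const}/z^2$ with a nonzero constant. By (12), $W(\infty)$ is then finite and nonzero, so $j\,p(s)$ has a finite limit at infinity.

The integrand of $L(p)$ is $u\,p(s)\,(s/z)^2$, which is analytic at $0$ because $s(0)=0$. Moving the contour to infinity gives

$$0=L(p)=\rho s_\infty^2\lim_{z\to\infty}j(z)\,p(s(z)).$$

Therefore $u\,p(s)$ has no pole at infinity either. As $s$ is injective, $p$ has at least $d$ zeros, counted with multiplicity. Lemma 2 now gives $d\le2k$ for a protocol, and $d\le k$ for a list that determines $E_{\rm test}$.

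**Upper bound.** By (5), $E_{\rm test}/\rho$ is the sum of the residues of $u/(z^2G)$ outside $\Gamma$, including the one at infinity.

- The residue at $0$ is $u(0)/(1-c)$, which is independent of $\nu$.
- At a finite pole $z_0$ of order $n$, the residue depends only on $G(z_0),\dots,G^{(n-1)}(z_0)$. These are $n$ statistics for a real pole, and $2n$ for a conjugate pair.
- If $u$ has a pole of order $n\ge0$ at infinity, the residue there depends only on the first $n$ moments of $\bar\nu$.

The total is $d$ statistics. ∎

## D. Leave-one-out bounds

### D.1 Convex penalties

Adding the first-order optimality inequalities for $J$ and $J^-$ cancels $\Omega$ and gives

$$e^--e\ \ge\ {\rm Tr}\big[(J^{-1}-(J^-)^{-1})(J^--J)\big]=\sum_i\frac{(\beta_i-1)^2}{\beta_i},$$

where the $\beta_i$ are the eigenvalues of $J^{-1/2}J^-J^{-1/2}$. Hence $\beta=e^-/e\ge1$. Since $\beta\le\max_i\beta_i$, we get $e(\beta-1)\ge(\beta-1)^2/\beta$. This yields $1/e-1/e^-\le1$ and proves Proposition 1. ∎

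### D.2 The flow

We prove Theorem 2 with $\widehat C$ replaced by any bounded, positive, invertible operator $A$ on a Hilbert space.

**Slope of the fitted variance.** Put $f=1/j_t$. From $U'=y(1-U)/U$ and $y^2=2\sum_{n\ge2}U^n/n$, we obtain

$$f'(x)=\sigma(u(x)),\qquad \sigma(u)=\sum_{n\ge0}\frac{2u^n}{(n+2)(n+3)}\in[\tfrac13,1].\tag{13}$$

Equivalently, $y\,(1/U)'=\sigma(U)-1/U$. The right side is negative and increasing, so $1/U$ is convex. With $\lambda=f(0)=1/\sqrt{2t}$, (13) also gives

$$\frac1{x+\lambda}\le j_t(x)\le\frac3{x+\lambda}.\tag{14}$$

**Removing the sample gradually.** For $0\le\theta\le1$, let $A_\theta=A-\theta vv^\top$, and let $m_\theta$ be its spectral measure at $v$. Put $e(\theta)=\int j_t\,dm_\theta$, so that $e(0)=e$ and $e(1)=e^-$. The Stieltjes transform of $m_\theta$ has $\theta$-derivative equal to minus its square. Cauchy's formula therefore gives $e'=-\iint j_t^{[1]}dm_\theta\,dm_\theta$, that is,

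$$-\big(1/e(\theta)\big)'=\mathbb E\,f^{[1]}(X,X'),\tag{15}$$

where $X,X'$ are independent with law $j_t\,dm_\theta/e(\theta)$. By (13),

$$\tfrac13\le1/e-1/e^-\le1.\tag{16}$$

This proves the upper bound in (9).

**Lower bound.** Put $H(\theta)=1/\ell-\theta$ and $P(\theta)=e(\theta)H(\theta)$. Sherman–Morrison gives $\int x^{-1}dm_\theta=1/H$, so $\mathbb E[1/u(X)]=1/P$ and $0<P<1$.

The function $\xi\mapsto\sigma(1/\xi)$ is convex and decreasing. The number $f^{[1]}(x,x')$ is the average of $\sigma(u)$ between $x$ and $x'$. Jensen's inequality and the convexity of $1/u$ give

$$f^{[1]}(x,x')\ge\sigma\Big(\frac2{1/u(x)+1/u(x')}\Big).$$

A second use of Jensen's inequality in (15) yields

$$-(1/e)'\ge\sigma(P).\tag{17}$$

Write $P=U(Y)$, so that $1/e=H/U(Y)$. Using $y(1/U)'=\sigma(U)-1/U$, inequality (17) becomes

$$\big(1/P-\sigma(P)\big)\big(1+HY'/Y\big)\ge0.$$

The first factor is positive, so $Y/H$ is nondecreasing. Thus $Y(1)\ge(1-\ell)Y(0)$, which is the lower bound in (9).

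**The factor three.** Since $e(\theta)\ge e$, we have $\int_0^1P\,d\theta\ge e(1/\ell-1/2)\ge4e/3$ when $\ell\le6/11$. Comparing coefficients in (13) shows that $\sigma(u)\ge1/(3-3u/2)$. Integrating (17) and using the convexity of $\sigma$ gives

$$\frac1e-\frac1{e^-}\ge\frac1{3-2e},$$

which rearranges to (10).

**Sharpness.** If $v$ is an eigenvector, each $m_\theta$ is a point mass and (17) is an equality. In that case, with $y=Y(0)$, the expansion $U=y-y^2/3+y^3/36+O(y^4)$ gives

$$e^--e-\frac{e^2}{3(1-e)}=\frac{\ell^2(6-11\ell)}{36}\,y^3+O(y^4).$$

Since $e\sim\ell y$, both constants in (10) are sharp.

For the upper bound, fix $0<e_0<\ell$. Take $A={\rm diag}(T,1/T)$ and $v=(\sqrt{e_0T},\sqrt{(\ell-e_0)/T})$, and let $T\to\infty$. Both $e$ and $R=v^\top(A+\lambda)^{-1}v$ tend to $e_0$. By (14), $e^-\ge R/(1-R)$, so $e^-\to e_0/(1-e_0)$. ∎

### D.3 Proportional limit

Let $A$ be multiplication by $x$ on $L^2(\bar\nu)$, and let $v(x)=\sqrt{cx}$. Then $\langle v,(z-A)^{-1}v\rangle=zG-1$, and hence

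$$\langle v,(z-A+vv^\top)^{-1}v\rangle=1-1/(zG).$$

By (5), $e=cE_{\rm train}$, $e^-=cE_{\rm test}$ and $\ell=c$. Section D.2 gives $\Theta_t\ge1$, and $\Theta_t\le3$ for $\rho\ge11/6$.

As $t\downarrow0$, $e\to0$ and the slopes in (15) tend uniformly to $1/3$, so $\Theta_t\to3$.

Next fix $t>0$ and $0<E<1$, and take $\nu=E\delta_T+(1-E)\delta_{1/T}$. The ordered eigenvalues of $\widehat C$ lie asymptotically within factors $(1\pm\sqrt c)^2$ of those of $C^*$. As $T\to\infty$, the training energies of $j_t$ and of $1/(x+\lambda)$ therefore both tend to $E$. Equations (14) and (1) give $\Theta_t\to1$.

It remains to find $K_0$. Put $\mu=(1-c)\delta_0+c\bar\nu$, $h=\lambda/(x+\lambda)$ and $R=1-\int h\,d\mu$. With $\kappa=-1/G(-\lambda)$, we have $1-R=\lambda/\kappa$, and (4) reads

$$\lambda=\kappa\Big(1-c+c\int\frac\kappa{x+\kappa}\,d\nu\Big).$$

Thus $d\log\lambda/d\log\kappa\in[1,2]$, and so $d\log(1-R)/d\log\lambda\le1/2$. This says that $\int h(1-h)\,d\mu\le\frac12\int h\,d\mu$. Consequently

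$$\mu([0,3\lambda])\ge\int h\big(h-\tfrac14\big)\,d\mu\ge\frac{1-R}4,$$

and $1-e=\int(1-u)\,d\mu\ge(1-U(3))(1-R)/4$.

By (14), $R\ge e/3$ and $e^-\ge R/(1-R)$. Combining these bounds with (16) gives

$$e^--e\ \ge\ \frac{e\,e^-}3\ \ge\ \frac{e^2}{9(1-R)}\ \ge\ \frac{1-U(3)}{36}\,\frac{e^2}{1-e}.$$

This proves Theorem 3. ∎

## E. Details on approximate protocols

### E.1 Test energy

Let $j$ be branched. We show that, for $F=E_{\rm test}$ or $F=\mathcal O$,

$$\text{every list of }k\ge1\text{ statistics has ambiguity at least }e^{-Kk}.\tag{18}$$

Choose the ellipses inside the sector, thin enough that the branching loop lies outside them. Suppose the ambiguity is $\varepsilon\le1$, and take $p$ and $\Psi$ from Lemmas 2 and 3.

Join the ring between $\Gamma_2$ and $\Gamma_3$ to the base point of the loop, by a path in the upper half of the sector that stays outside $\Gamma_2$. The function $jWp(s)-\Psi$ continues along this path and around the loop, and is bounded by $K$ on a fixed chain of discs. It is therefore at most $K\varepsilon^\alpha$ near the base point, both before and after the loop.

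The functions $W$, $p(s)$ and $\Psi$ are single-valued, whereas $j$ returns as a different branch $\tilde j$. Subtracting gives

$$|(j-\tilde j)\,W\,p(s)|\le K\varepsilon^\alpha$$

near the base point. Restrict to a closed disc on which $(j-\tilde j)W$ has no zero. Then $|p|\le K\varepsilon^\alpha$ on a fixed disc of the $s$-plane. Since $\deg p\le2k$, Cauchy's estimates for its Taylor coefficients at the center of that disc give

$$1=\|p\|\le K^k\varepsilon^\alpha.$$

This proves (18), and hence the lower bound in Theorem 4.

For the upper bound, Bernstein's theorem gives a polynomial of degree less than $k$ within $Ke^{-k/K}$ of $j$ on $I$. Replacing $j$ by this polynomial changes $E_{\rm test}$ by at most $bKe^{-k/K}$. By Appendix C, the first $k$ moments determine the test energy of the polynomial. ∎

### E.2 Stopping times

**Existence.** As $t\downarrow0$, $LL_{\rm test}\to-\infty$. As $t\to\infty$, $u\to1$ uniformly on $I$ and $E_{\rm test}\to1/(1-c)$. Writing $E=E_{\rm train}$, Theorem 3 gives

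$$2\big(LL_{\rm test}(t)-LL_{\rm test}(\infty)\big)\ge\int\log u\,d\bar\nu+\frac{1-E}{(1-c)(1-cE)}.$$

The right side equals $(1-E)\big((1-c)^{-2}-1+o(1)\big)$, which is positive for large $t$. So $t_{LL}$ exists in $(0,\infty)$.

For the coupling error, $\mathcal O\ge b^{-1}\int j_t\,d\bar\nu$ shows that $\mathcal E_J(t)<\mathcal E_J(0)$ for small $t>0$. The function $\Delta=1/x-j_t=(1-u)/x$ is positive and decreasing in $x$. By (6),

$$\mathcal E_J(t)-\mathcal E_J(\infty)=\int\Delta\Big(\Delta-\frac{2c}x\Big)d\bar\nu+2c\iint\Delta^{[1]}\,d\bar\nu\,d\bar\nu.$$

This is negative once $1-u<2c$ on $I$. So $t_J$ also exists in $(0,\infty)$.

**Lower bound.** Consider either criterion, and let $t_0$ be its optimal time for $\nu_0$. Suppose a protocol with $k$ queries has error at most $\varepsilon<t_0/4$. Every $\nu$ that agrees with $\nu_0$ on those queries has its optimal time within $2\varepsilon$ of $t_0$.

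The second time derivative of the criterion is bounded on $[t_0/2,3t_0/2]$, uniformly over $\mathcal P$. Its first derivative at $t_0$ is therefore $O(\varepsilon)$ for every such $\nu$.

That derivative is one statistic plus a nonzero multiple of $E_{\rm test}$ or $\mathcal O$, evaluated for the filter $\partial_tj_{t_0}=1/j_{t_0}-x$. This filter is branched: $j_{t_0}$ has no zero in its sector, and $1/j_{t_0}$ changes branch along a small loop around $\sqrt{2\pi i/t_0}$.

Adding the extra statistic gives a list of length $k+1$ with ambiguity $O(\varepsilon)$. By (18), $\varepsilon\ge e^{-Kk}$ after enlarging $K$. This proves Corollary 2. ∎
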